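# KPZ Fluctuations of Optimal Navigation to a Line in Weakly Forced Gridworlds with Random Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle diffuses on the square lattice among independent, identically distributed traps of bounded depth. A controller who knows the landscape orients a force of fixed magnitude so as to reach a diagonal target line in minimum mean time. We let the dimensionless force $\varepsilon$ tend to zero while the distance to the target grows like $\varepsilon^{-1}\ln^2(1/\varepsilon)$. In this limit we prove that the optimal time, centered and rescaled, converges to the solution of the Kardar–Parisi–Zhang (KPZ) equation with flat initial data. The coarse-grained optimal policy converges jointly to the associated stochastic Burgers field. Tracy–Widom statistics follow in a window of slightly larger distances. The Bellman equation has an absolute value as its nonlinearity. The traps round this cusp and generate a logarithmically small KPZ coupling that does not depend on their law.

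*Introduction*—How disorder reshapes optimal navigation is a basic question for any agent moving through a noisy and heterogeneous medium. Bilaï Biloa and Pierre-Louis [1] posed it for a gridworld with random traps and analyzed the weak-force policy by linearizing in the force in a finite box. The policy is then read off from a linear functional of the residence times, to which a central limit approximation applies. At distances beyond the inverse force this linearization fails, because the best action at one site depends on the actions chosen at all the others.

At infinite force the problem is first-passage percolation, which suggests the KPZ universality class [2]. At finite force, a logarithmic transformation linearizes certain control problems with a quadratic control cost [3], but not a choice among four orientations. General results on control in random media give homogenization, limit values and error bounds [4,5], and do not identify the fluctuations.

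The KPZ equation has been derived from weakly asymmetric exclusion [6], directed polymers [7] and several classes of growth models [8–11]. These systems are evolutions driven by noise that is refreshed in time, and the proofs use an exact transformation, a sufficiently smooth nonlinearity or an explicit invariant measure. The gridworld offers none of these. Its disorder is static, its trajectories backtrack, and its Bellman equation is elliptic and not differentiable.

Here we prove that navigation to a diagonal line is nevertheless governed by the KPZ equation, in a joint limit of weak force and large distance. The result describes both the optimal time and the optimal policy. We borrow three ideas: the Cole–Hopf route to KPZ [6], the identification of the coupling with an averaged second derivative of the nonlinearity [8], and perturbed test functions [12]. Complete proofs are in the Supplemental Material (SM).

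*Model*—We use the dynamics of Ref. [1] on $\mathbb Z^2$, with lattice constant $d$. At site $s$ the controller chooses $\boldsymbol\phi_s\in\{\pm\hat{\mathbf x},\pm\hat{\mathbf y}\}$. The particle jumps along the unit vector $\mathbf e$ at rate
$$\gamma_s^0\exp[Fd\,\boldsymbol\phi_s\cdot\mathbf e/2k_BT].$$
The variables $1/\gamma^0_s$ are i.i.d. Their law is fixed, is not a point mass, and has compact support in $(0,\infty)$. This includes Bernoulli traps of any concentration $0<c_d<1$ and any strength $1<R<\infty$.

Put $n=s_1+s_2$ and $k=s_1-s_2$. The target is the line $n=0$, and the particle starts at $n\ge0$. An action is a pair
$$\alpha=(\alpha_\parallel,\alpha_\perp)=(\phi_1+\phi_2,\ \phi_1-\phi_2)\in\{\pm1\}^2 .$$
We call it *forward* if $\alpha_\parallel=-1$ and *backward* otherwise. Define
$$\beta=Fd/4k_BT,\qquad \varepsilon=\tanh\beta,\qquad \Lambda=\ln(1/\varepsilon).$$
The rates factorize as $\gamma_s^0e^{\beta\alpha_\parallel\Delta n}e^{\beta\alpha_\perp\Delta k}$. Hence $\Delta n$ and $\Delta k$ are independent signs with means $\varepsilon\alpha_\parallel$ and $\varepsilon\alpha_\perp$. The mean residence time $\tau_s=(4\gamma_s^0\cosh^2\beta)^{-1}$ does not depend on the action. We write $m$ and $\sigma^2$ for its mean and variance over the disorder.

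*Optimal policies*—The optimal mean first-passage time vanishes on the target and satisfies
$$T^\star=\tau+\min_\alpha\Pi_\alpha T^\star\qquad(n>0),\tag{1}$$
where $\Pi_\alpha$ is the transition operator of action $\alpha$. Let $\alpha^\star$ be any measurable choice of minimizers. The relevant lengths are
$$N_\parallel=\frac{\Lambda^2}{4\varepsilon},\qquad N_\perp=\frac{\Lambda}{2\varepsilon}.$$

Let $\mathcal Z$ be the Itô solution of $\partial_{\bar t}\mathcal Z=\frac12\partial_{\bar y}^2\mathcal Z+\mathcal Z\eta$ on the real line, with $\mathcal Z(0,\cdot)=1$ and $\eta$ a space-time white noise. Then $h=\ln\mathcal Z$ is the Cole–Hopf solution of the KPZ equation
$$\partial_{\bar t}h=\tfrac12\partial_{\bar y}^2h+\tfrac12(\partial_{\bar y}h)^2+\eta,\qquad h(0,\cdot)=0 .$$
Its distributional derivative $\partial_{\bar y}h$ is the stochastic Burgers field.

**Theorem 1 (optimal time).** *For the model above, there are deterministic constants $\mu_\varepsilon=(1+o(1))\,m/\varepsilon$ such that the linear interpolation of*
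$$h_\varepsilon\Big(\frac n{N_\parallel},\frac k{N_\perp}\Big)=\frac{\varepsilon}{\sigma\sqrt\Lambda}\big[\mu_\varepsilon n-T^\star(n,k)\big]$$
*converges in law to $h$ as $\varepsilon\to0$, uniformly on compact subsets of $[0,\infty)\times\mathbb R$.*

**Theorem 2 (optimal policy).** *Let $\chi\in C_c^\infty((0,\infty)\times\mathbb R)$. With probability tending to one, all optimal actions in the rescaled support of $\chi$ are forward. Jointly with Theorem 1, and jointly for finitely many $\chi$,*
$$\frac{\Lambda}{N_\parallel N_\perp}\sum_{n+k\ \mathrm{even}}\chi\Big(\frac n{N_\parallel},\frac k{N_\perp}\Big)\,\alpha^\star_\perp(n,k)\ \Longrightarrow\ -\iint h\,\partial_{\bar y}\chi .$$

**Corollary 3.** *There is a function $\bar t_\varepsilon\to\infty$ with the following property. If $\varepsilon\to0$ and $n$ is even, with $n/N_\parallel\to\infty$ and $n\le \bar t_\varepsilon N_\parallel$, then*
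$$\frac{(\mu_\varepsilon+\sigma\Lambda^{-3/2}/6)\,n-T^\star(n,0)}{\sigma\,(n/2)^{1/3}\,\varepsilon^{-2/3}\Lambda^{-1/6}}$$
*converges in law to the GOE Tracy–Widom distribution.*

*Weak-force expansion*—We first describe the mechanism informally. Set
$$(t,y)=\varepsilon(n,k),\qquad W=\frac{\varepsilon}{\sqrt2\sigma}\Big(\frac{mn}{\varepsilon}-T^\star\Big).$$
For forward actions, Eq. (1) is a discretization of
$$\mathcal LW=|\partial_yW|+\text{white noise},\qquad \mathcal L=\partial_t-\tfrac12(\partial_t^2+\partial_y^2).\tag{2}$$
This equation has no small coefficient. However, the scales between $\varepsilon$ and $1$ contribute to $\partial_yW$ a nearly Gaussian term of variance $\Lambda/\pi$. Averaging over that term replaces $|q|$ by a constant plus $\delta q^2/2$, where
$$\delta=(2/\Lambda)^{1/2}.$$
The resulting nonlinearity becomes relevant at $t\sim\delta^{-4}$ and $y\sim\delta^{-2}$. These are the lengths $N_\parallel$ and $N_\perp$.

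Heights are then of order $1/\delta$, so the equation must be controlled to accuracy $o(\delta^3)$. The Cole–Hopf transformation misses this by far, since it produces a term $\delta(\partial_tW)^2/2$ that is absent from Eq. (2). We therefore cut the plane into slabs slightly longer than $\delta^{-2}$. In each slab we solve the averaged nonlinear equation with that slab's noise, and apply the transformation only to the response to the incoming profile. For this response the unwanted term is negligible. The problem becomes a product of independent random linear operators, which converges to $\mathcal Z$.

Three remarks relate the results to Ref. [1]. First, the trap law enters the relative size of the time fluctuations only through $\sigma/m$. For Bernoulli traps,
$$\frac\sigma m=\frac{(R-1)\sqrt{c_d(1-c_d)}}{1+c_d(R-1)}.$$
This is largest at $c_d=1/(R+1)$, the concentration singled out in Ref. [1]. The limiting policy field and its two length scales do not depend on $c_d$ or $R$ at all.

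Second, the density of change of Ref. [1] does not detect this field. Without traps, both forward actions are optimal everywhere. With traps, they are equally likely by reflection symmetry, so the density of change tends to zero at the sites covered by Theorem 2. The effect of disorder appears in the spatial correlations of the policy.

Third, the results concern a diagonal target line and a fixed trap law as $\varepsilon\to0$. They make no assertion at fixed force or for a point target, and the window in Corollary 3 is not explicit.

*Conclusion*—In the weak-force limit, and at distances of order $\varepsilon^{-1}\ln^2(1/\varepsilon)$ from a diagonal target, the optimal time in a random-trap gridworld is a KPZ height function and the coarse-grained optimal policy is its slope. The quadratic nonlinearity is produced by the disorder, even though the controller has only four actions and pays no cost for using them.

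---

# Supplemental Material

## S1. Notation and linear estimates

Set
$$\nu=\tfrac1{100},\qquad L=\delta^{-2-\nu},\qquad \ell=\delta^{2000}.$$
We write $O(\delta^\infty)$ for a quantity smaller than every power of $\delta$. Every positive power of $\varepsilon$ is such a quantity. We use the coordinates $x=(t,y)=\varepsilon(n,k)$, so that $(\bar t,\bar y)=(\delta^4t,\delta^2y)$ and each site has area $2\varepsilon^2$.

Fix $\bar t_*\ge1$ and put
$$t_*=\bar t_*\delta^{-4},\qquad N=\lceil30t_*/L\rceil,\qquad S=\{-1<t\le NL-1\}.$$
For all auxiliary objects, $y$ lies on a circle whose length is the multiple of $2\varepsilon$ closest to $\delta^{-10}$. They use the planar traps in the period centered at $y=0$, including those with $t\le0$. The functions $T^\star$ and $W$ always refer to the plane.

We write $X\prec Y$ if, for every $a>0$, the bound $|X|\le\delta^{-a}Y$ holds throughout the stated domain with probability $1-O(\delta^\infty)$. Equivalently, it holds with that probability and with some deterministic factor $\delta^{-o(1)}$. An unmarked norm is a supremum norm.

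**Kernels.** Let $p_t$ be the centered Gaussian density of variance $t$. The fundamental solution of $\mathcal L$ is
$$G(t,y)=\int_0^\infty p_r(t-r)p_r(y)\,dr=\pi^{-1}e^tK_0(|x|).$$
For $t\ge1$ and $i+j\le2$, these formulas give
$$\|\partial_t^i\partial_y^jG(t,\cdot)\|_p\lesssim t^{-(2i+j+1-1/p)/2},\qquad \|G(t,\cdot)-p_t\|_1\lesssim t^{-1/2}.\tag{S1}$$
For $t\le-1$ the norms of $G$ and its derivatives are $O(e^{-|t|})$. For $|t|\le1$ and $j=1,2$ we have $|\nabla^jG|\lesssim|x|^{-j}e^{-|y|/2}$.

On $t>0$, the Dirichlet Green operator $G_D$ has kernel
$$G(t-t',y-y')-e^{-2t'}G(t+t',y-y').$$
It satisfies the same norm bounds in terms of $t-t'$. The Poisson kernel $H_t$ has Fourier transform $e^{-t(\sqrt{1+q^2}-1)}$ and satisfies (S1). For Lipschitz $\Theta$, the quantity $\|\partial_tH_t\Theta\|/\|\Theta'\|$ is $O(t^{-1/2})$ when $t\ge1$ and $O(\ln(2/t))$ when $t<1$. Periodization preserves the $L^1$ bounds, and changes the others negligibly for $|t|\lesssim\delta^{-4}$.

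**Two inequalities.** Solutions below are continuous, bounded and locally in $W^{2,p}$ for all finite $p$. If $b$ is bounded and $(\mathcal L-b\partial_y)\varphi=\varphi_1$ on $t>0$, then
$$\|\varphi(t,\cdot)\|\le\|\varphi(0,\cdot)\|+\int_0^\infty e^{-2(t'-t)_+}\|\varphi_1(t',\cdot)\|\,dt'.\tag{S2}$$
This follows from Itô's formula, because the $t$ coordinate of the associated diffusion is a Brownian motion with drift $-1$, whatever $b$ is. The boundary can be moved to $-\infty$ if $\varphi$ vanishes there.

Let $\omega_\varphi(r)=\sup_{t,\,|y-y'|\le r}|\varphi(t,y)-\varphi(t,y')|$. On the whole cylinder, or on $t>0$ with zero boundary values,
$$\|\partial_y\varphi\|\lesssim\frac{\omega_\varphi(r)}r+r\|\mathcal L\varphi\|\quad(r>0),\qquad \|\partial_y\varphi\|^2\lesssim\|\varphi\|\,\|\mathcal L\varphi\|.\tag{S3}$$
To prove the first inequality, write $\varphi=(\mathcal L+r^{-2})^{-1}(\mathcal L\varphi+r^{-2}\varphi)$. The resolvent acts in $y$ through $p_v$ with weight $e^{-v/r^2}dv$, and
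$$\|p_v'*\Theta\|\lesssim v^{-1/2}\min\{\|\Theta\|,\ (1+\sqrt v/r)\,\omega_\Theta(r)\}.$$
Integrating in $v$ gives the first inequality. Optimizing in $r$ gives the second.

**Gaussian fields.** Let $\eta$ now denote white noise in the coordinates $(t,y)$. Put $\bar G=\pi^{-1}e^tK_0(\max(|x|,\ell))$, so that $\partial_y\bar G=\mathbf 1_{|x|>\ell}\,\partial_yG$. For $0\le j<N$ define
$$J_j=\{jL-1<t\le(j+1)L-1\},\qquad w_j=\bar G*(\eta\mathbf 1_{J_j}),\qquad u_j=\partial_yw_j .$$
Set $w=\sum_jw_j$ and $u=\partial_yw$. Subscripts such as $<j$ denote partial sums. Computing variances with (S1) gives $\nabla w,\ u_j,\ u_{<j}\prec1$ and $w(0,\cdot)\prec1$. For $jL\le t\le(j+1)L$ it also gives
$$w_j,\ w_{\ge j}\prec L^{1/4},\qquad u_{>j}\prec e^{-((j+1)L-t)/2}.\tag{S4}$$
These bounds, and the second-chaos bounds of Lemma 4, are uniform in $x$ by hypercontractivity and Kolmogorov's criterion. Indeed, the domains and the mean-square Hölder constants are polynomial in $1/\delta$.

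**The stochastic heat equation.** On bounded time intervals, $\mathcal Z$ has bounded moments of all orders, and its increments are $O(|\Delta\bar t|^{1/4}+|\Delta\bar y|^{1/2})$ in every $L^p$. All its negative moments are finite [15, Theorem 5.1]. They are uniform on bounded time intervals, because the one-point laws of $\mathcal Z$ are, by time reversal, those of a positive martingale.

Let $\mathcal Z_\delta$ solve
$$\partial_t\mathcal Z_\delta=\tfrac12\partial_y^2\mathcal Z_\delta+\delta\,\mathcal Z_\delta\,\eta(t-1,y),\qquad \mathcal Z_\delta(0,\cdot)=1,$$
on our circle. In the barred coordinates this is the equation for $\mathcal Z$ on a circle of length about $\delta^{-8}$. Localized Picard iteration, as in [15, Lemmas 2.1 and 2.3], couples it near any given point to $\mathcal Z$ with error $O(\delta^\infty)$ in every $L^p$. Consequently $\mathcal Z_\delta$ converges locally uniformly in law to $\mathcal Z$ after rescaling, and
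$$\mathcal Z_\delta\prec1,\qquad 1/\mathcal Z_\delta\prec1\qquad(0\le t\le NL).\tag{S5}$$

## S2. Averaging over the lattice scales

Let $\Pi$ be the average of the two forward transition operators, and put $\mathcal L_\varepsilon=\varepsilon^{-2}(1-\Pi)$. For a forward action,
$$\Pi_\alpha=\Pi+\alpha_\perp\varepsilon^2\partial_\varepsilon,\qquad \partial_\varepsilon\varphi(t,y)=\frac{\mathrm E[\varphi(t',y+\varepsilon)-\varphi(t',y-\varepsilon)]}{2\varepsilon},$$
where $t'$ is the level after one jump. We write $\nabla_\varepsilon$ for the nearest-neighbor difference quotients.

Let $G_\varepsilon$ be the Green function of $\mathcal L_\varepsilon$, with weight $2\varepsilon^2$ per site in convolutions. For $1\le r=|x|/\varepsilon\le\varepsilon^{-3/2}$,
$$|G_\varepsilon-G|\lesssim r^{-1/2},\qquad|\nabla_\varepsilon G_\varepsilon-\nabla G|\lesssim\varepsilon^{-1}r^{-5/4}.\tag{S6}$$
To see this, replace $\Pi$ by $(1+\Pi)/2$, which only doubles the Green function. After $i$ steps, the local central limit theorem has error $O(i^{-3/2})$, and $O(i^{-2})$ for first differences. Its Fourier proof [16, §2.3] is uniform in small $\varepsilon$. Sum these errors over $i\ge r^{3/2}$ and use Hoeffding's bound for smaller $i$. The $O(\varepsilon^2)$ correction to the step covariance contributes less than the stated errors. At the origin, the equation for $G_\varepsilon$ gives $G_\varepsilon=O(\Lambda)$ and $\nabla_\varepsilon G_\varepsilon=O(1/\varepsilon)$.

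Define
$$\xi=\frac{m-\tau}\sigma,\qquad \zeta=\frac{\xi}{\sqrt2\,\varepsilon},\qquad w^\varepsilon=G_\varepsilon*(\zeta\mathbf 1_S),\qquad u^\varepsilon=\partial_\varepsilon w^\varepsilon .$$
Split $u^\varepsilon(x)=u^{\rm near}(x)+u^{\rm far}(x)$ according to whether the contributing site lies within distance $\ell$ of $x$. For $x\in S$ at distance more than $\ell$ from $\partial S$, set
$$f_0=\mathbb E|u^{\rm near}(x)|,\qquad f(q)=\mathbb E|u^{\rm near}(x)+q|-f_0 .$$

**Lemma 1.** *We have $f_0=O(1/\delta)$. The function $f$ is even, convex and $1$-Lipschitz, with $f(0)=0$. Its one-sided derivatives satisfy*
$$|f'(q)-\delta q|\lesssim\delta^3\ln(1/\delta)\,(1+|q|^3),\qquad|f'(q)|\lesssim\delta|q|+\delta^3.\tag{S7}$$

*Proof.* The variable $u^{\rm near}$ is a linear combination of i.i.d. bounded variables with coefficients $\sqrt2\varepsilon\,\partial_\varepsilon G_\varepsilon$. The coefficients are odd in $y$, so its law is symmetric. By (S6) they are $O(1/(1+r))$, so their absolute cubes have bounded sum. Since $\partial_yG=-y(1+O(|x|))/(\pi|x|^2)$ near the origin, the variance is
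$$v^2=\pi^{-1}\ln(\ell/\varepsilon)+O(1)=\frac2{\pi\delta^2}\big[1+O(\delta^2\ln(1/\delta))\big].$$
The Berry–Esseen theorem gives $f'(q)=\operatorname{erf}(q/(\sqrt2v))+O(\delta^3)$, which implies (S7). ∎

Let $\psi$ solve the averaged equation
$$\psi=G*[\mathbf 1_S\,f(u+\partial_y\psi)].\tag{S8}$$
Write $f(u+\partial_y\psi)-f(u)$ as a bounded drift times $\partial_y\psi$. Then (S2) and (S3) give the a priori bounds
$$\psi,\ \partial_y\psi\prec\delta^{-3}\ \text{ everywhere},\qquad \psi\prec\delta\ \text{ for }t\le0 .$$
Existence follows from the Leray–Schauder theorem, and uniqueness from (S2). The kernel bounds also show that $\partial_y\psi$ is $\frac12$-Hölder with constant $\prec\delta^{-4}$.

Partition $S$ into rectangular cells $Q$ with sides of order $\delta^{100}$. We write $\langle\cdot\rangle_Q$ for a lattice or Lebesgue average over $Q$, as appropriate.

**Lemma 2.** *The traps and $\eta$ can be coupled so that the following holds with probability tending to one. For all cells not touching $\partial S$ and all $|q|\le\delta^{-4}$,*
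$$\langle|u^\varepsilon+q|\rangle_Q=f_0+\langle f(u+q)\rangle_Q+O(\delta^{100}).\tag{S9}$$
*Moreover $w^\varepsilon=w+O(\delta)$ on $S$, and there is a lattice function $U$ such that, on $S$,*
$$\begin{aligned}\mathcal L_\varepsilon U&=\zeta+|\partial_\varepsilon U|+O(\delta^{10}),&\qquad U&=f_0t+w+\psi+O(\delta),\\ \partial_\varepsilon U&=u^\varepsilon+\partial_y\psi+O(\delta^{10}),&|\nabla_\varepsilon U|&\le\delta^{-9}.\end{aligned}\tag{S10}$$

*Proof.* *Coupling.* Divide $S$ into boxes with sides of order $\varepsilon^{1/2}$. In each box, independently, quantile-couple the normalized sum of $\xi$ to the normalized integral of $\eta$. By Berry–Esseen and fourth-moment bounds, the mean-square error is a positive power of $\varepsilon$. Replacing the kernels by their box averages and using (S6), we get
$$\|u^{\rm far}(x)-u(x)\|_{L^2}=O(\delta^\infty),\qquad \|w^\varepsilon(x)-w(x)\|_{L^2}\lesssim\ell .$$
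Hoeffding's inequality gives $|\nabla_\varepsilon w^\varepsilon|\lesssim\Lambda$ at all the $O(\varepsilon^{-3})$ sites of $S$, with probability tending to one. Chebyshev's inequality on a net of mesh $\delta^5$ then gives $w^\varepsilon=w+O(\delta)$ uniformly.

*Cell averages.* Fix $q$ and put
$$\Delta_x=|u^\varepsilon(x)+q|-f_0-f(u^{\rm far}(x)+q).$$
Its $L^2$ norm is $O(1/\delta)$, and it has mean zero given the traps outside the ball of radius $\ell$ about $x$. If $|x-x'|>\ell^{1/2}$, resampling that ball changes $u^{\rm far}(x')$, and hence $\Delta_{x'}$, by $O(\ell^{1/2})$ in $L^2$. The resampled variable is orthogonal to $\Delta_x$, so $|\mathbb E\Delta_x\Delta_{x'}|\lesssim\ell^{1/2}/\delta$. Including the close pairs,
$$\mathbb E\langle\Delta\rangle_Q^2\lesssim\ell^{1/2}\delta^{-1}+\ell\,\delta^{-202}\lesssim\delta^{999}.$$
Apply Chebyshev's inequality to the $O(\delta^{-214})$ cells and to a $\delta^{100}$-net of values of $q$. Since all terms are Lipschitz in $q$, this and the coupling estimate prove (S9).

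*Test function.* Put
$$\Phi=G_\varepsilon*\big[\mathbf 1_S(|u^\varepsilon+\partial_y\psi|-f_0)\big],\qquad U=f_0t+w^\varepsilon+\Phi .$$
Then $\mathcal L_\varepsilon U=\zeta+|u^\varepsilon+\partial_y\psi|$ on $S$. We compare $\Phi$ with $\psi$, and $\partial_\varepsilon\Phi$ with $\partial_y\psi$, using (S8). The sources and the $L^1$ norms of the kernels over $S$ are $O(\delta^{-4})$.

By (S6), passing to the continuum kernels costs $O(\delta^\infty)$. Discarding the boundary cells and the cells within $\delta^{20}$ of the singularity costs $O(\delta^{16})$. On the remaining area, which is $O(\delta^{-14})$, the kernels have Lipschitz constant $O(\delta^{-40})$. Freezing the kernels and $\partial_y\psi$ on each cell therefore costs $O(\delta^{40})$. Now (S9) shows that both differences are $O(\delta^{10})$. This proves the three identities in (S10). The bound on $\nabla_\varepsilon U$ follows from the same kernel and source bounds. ∎

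From now on, estimates involving the traps are asserted on the event of Lemma 2.

## S3. Comparison with the optimal time

**Lemma 3.** *For $0\le t\le t_*$ and $|y|\le\delta^{-9}$, we have $W-U\prec1$.*

*Proof.* Put $\tilde T=mt/\varepsilon^2-\sqrt2\sigma U/\varepsilon$ and $d_\alpha=\tau+\Pi_\alpha\tilde T-\tilde T$. On the target, $\tilde T\prec1/\varepsilon$. For a forward action, (S10) gives
$$d_\alpha=\sqrt2\sigma\varepsilon\big[|\partial_\varepsilon U|-\alpha_\perp\partial_\varepsilon U+O(\delta^{10})\big].\tag{S11}$$
Reversing $\alpha_\parallel$ adds $2m+O(\varepsilon\delta^{-9})$. Thus $d_\alpha\ge3m/2$ for backward actions.

Run any policy from $x$ and stop at the first of three events:

1. the target is reached;
2. $i_*=\lceil20t_*/\varepsilon^2\rceil$ jumps have been made;
3. the martingale part of $t$ or of $y$ exceeds $t_*$ in absolute value.

Until then the walk stays in $S$ and within the central period. By Azuma's inequality, the third event has probability $O(e^{-ct_*})=O(\varepsilon^{10})$, so its contribution is negligible.

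Let $\mathcal N$ be the number of backward actions used. If only the second event occurs, the final level satisfies
$$0<t\le2t_*+\varepsilon^2(2\mathcal N-i_*)\le\varepsilon^2(2\mathcal N-0.9\,i_*).$$
Hence $\mathcal N\ge0.45\,i_*$ and $t\le1.1\,\varepsilon^2\mathcal N$. It follows that $\tilde T\le3m\mathcal N/2$ at the final site.

Summing the definition of $d_\alpha$ along the stopped walk gives
$$\mathrm E\sum\tau=\tilde T(x)-\mathrm E\,\tilde T(\text{final site})+\mathrm E\sum d_\alpha .$$
On the second event, the backward actions pay for the final value. The errors in (S11) add up to $O(i_*\varepsilon\delta^{10})=o(1/\varepsilon)$. Since the cost after stopping is nonnegative, $T^\star\ge\tilde T-O_\prec(1/\varepsilon)$.

For the opposite inequality, use the forward action with $\alpha_\perp=\operatorname{sgn}\partial_\varepsilon U$. Then $\mathcal N=0$, so the walk reaches the target unless the third event occurs. In that case continue with a fixed forward action, at a cost $O(t_*/\varepsilon^2)$. This gives $T^\star\le\tilde T+O_\prec(1/\varepsilon)$. ∎

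## S4. One slab

We now study (S8), beginning with the slab $j=0$. Put $I=\{1<t<L-1\}$ and
$$g=\delta L^{1/4}=\delta^{1/2-\nu/4},\qquad\kappa=\delta^{1/2-2\nu},\qquad\rho=\delta^{-1-2\nu}.$$
Let $\psi_0$ solve
$$\psi_0=G_D[\mathbf 1_I\,f(u_0+\partial_y\psi_0)].$$
It exists and is unique for the same reasons as $\psi$, and it depends only on the noise in $J_0$. Set $V=\int_{t\le L+1}(\partial_y\bar G)^2\prec1$.

**Lemma 4.** *For $0\le t\le L$, we have $\psi_0-\delta Vt/2\prec\delta^{-\nu}$ and $\partial_y\psi_0\prec\delta^{1-\nu}$.*

*Proof.* Put $\hat\psi=G_D[\mathbf 1_I\,\delta u_0^2/2]$. Restricted to $t\le L+1$, the kernels satisfy
$$\|\partial_yG\|_{3/2}\prec1,\qquad\|G\|_{3/2}\lesssim L^{1/2},$$
where the norms are taken in both variables. By Young's inequality, the covariance of $u_0$ on $I$ is bounded by a function $C(x-x')$ with $\|C\|_3\prec1$. Wick's formula and Young's inequality then give, for any kernel $\Gamma$,
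$$\operatorname{Var}\int_I\Gamma u_0^2\le2\|\Gamma\|_{3/2}^2\|C\|_3^2 .$$
Therefore $\hat\psi-\mathbb E\hat\psi\prec\delta L^{1/2}$ and $\partial_y\hat\psi\prec\delta$. On $I$ we have $\mathbb Eu_0^2=V+O_\prec(t^{-1/2}+e^{-(L-t)})$, so $\mathbb E\hat\psi=\delta Vt/2+O_\prec(\delta L^{1/2})$.

Let $\varphi=\psi_0-\hat\psi$ and $a=u_0+\partial_y\hat\psi\prec1$. By (S7),
$$\mathcal L\varphi=\mathbf 1_I\big[f(a+\partial_y\varphi)-f(a)+O_\prec(\delta^2)\big].$$
Thus (S2) gives $\varphi\prec\delta^2L=\delta^{-\nu}$. For $A=\|\partial_y\varphi\|$, (S3) and (S7) give
$$A^2\prec\delta^{-\nu}(\delta^2+\delta A+\delta A^2).$$
Hence $A\prec\delta^{1-\nu}$. ∎

For $0\le t\le L$ define $B=\delta(w_0+\psi_0-\delta Vt/2)$, and put $b=\mathbf 1_I\,\partial_yB$. Then $B\prec g$ and $b\prec\delta$.

Call the slab *good* if the bounds of Lemma 4, together with $u_0\prec1$ and $w_0\prec L^{1/4}$, hold on $0\le t\le L$ with one deterministic factor $\delta^{-o(1)}$. We choose this factor so that the event has probability $1-O(\delta^\infty)$. The event is invariant under translations and reflections of $y$. The next lemma is deterministic on a good slab.

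**Lemma 5.** *Let $Z$ be the bounded solution of $(\mathcal L-b\partial_y)Z=0$ on $t>0$, with continuous boundary values $\Theta$.*

*(a) We have $Z-H_t\Theta\prec\kappa\|\Theta\|$ for $0\le t\le L$, and $\partial_yZ\prec t^{-1/2}\|\Theta\|$ for $1\le t\le L$.*

*(b) If $\Theta\prec1$ and $\Theta'\prec\delta$, then $\partial_yZ\prec\delta$ everywhere. Moreover $\partial_tZ\prec\delta t^{-1/2}$ for $t\ge1$, and $\partial_tZ\prec\delta\ln(2/t)$ for $t<1$.*

*Proof.* (a) Take $\|\Theta\|=1$. Put $Y_0=H_t\Theta$ and $Y_{i+1}=G_D(b\,\partial_yY_i)$. On $I$,
$$b\,\partial_yY_0=\partial_y(B\,\partial_yY_0)-B\,\partial_y^2Y_0,$$
with $|\partial_yY_0|\lesssim t^{-1/2}$ and $|\partial_y^2Y_0|\lesssim t^{-1}$. Moving the outer derivative onto $G_D$ and using (S1) gives $Y_1\prec g$.

For $\partial_yY_1$, use this form of the source when $|t-t'|\ge1$ and the original form otherwise. For $1\le t\le L$,
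$$\partial_yY_1\prec g\,t^{-1/2}+g\int_{1<t'<t-1}\Big[\frac1{(t-t')\sqrt{t'}}+\frac1{t'\sqrt{t-t'}}\Big]dt'\prec g\,t^{-1/2}.$$
Direct integration now gives $Y_2\prec\delta gL^{1/2}$ and $\partial_yY_2\prec\delta g$.

The remainder $Y=Z-Y_0-Y_1-Y_2$ vanishes at $t=0$ and solves
$$(\mathcal L-b\partial_y)Y=b\,\partial_yY_2\prec\delta^2g\,\mathbf 1_I .$$
By (S2), $Y\prec\delta^{-\nu}g$. By (S3), $\partial_yY\prec\delta^{1-\nu}g$. Since $\delta^{-\nu}g\le\kappa$ and $\delta^{1-\nu}g\le L^{-1/2}$, part (a) follows.

(b) Put $A=\|\partial_y(Z-H_t\Theta)\|$. Then (S3) gives $A^2\prec\delta(A+\delta)$, so $\partial_yZ\prec\delta$. Next differentiate $Z=H_t\Theta+G_D(b\,\partial_yZ)$ in $t$. The first term was bounded in Section S1. In the second, the source is $\prec\delta t'^{-1/2}\mathbf 1_I$ by (a). The kernel has $L^1_y$ norm $O(1/|t-t'|)$ for $|t-t'|\ge1$ and is integrable near $t'=t$. Integration in $t'$ gives the stated bounds. ∎

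Define a positive linear operator by
$$M\Theta=e^{B(L,\cdot)-c}\,Z(L,\cdot)$$
on a good slab, and by $M\Theta=p_L*\Theta$ otherwise. The constant $c$ is chosen so that $\mathbb EM1=1$. By Lemma 4, $e^{B(L,\cdot)}=1+\delta w_0(L,\cdot)+O_\prec(\delta^{1-\nu})$. Hence $c\prec\delta^{1-\nu}$. Together with Lemma 5(a), this gives
$$\begin{gathered}\|M\Theta-p_L*\Theta\|\prec\kappa\|\Theta\|,\qquad\|\partial_yM\Theta\|\prec\delta\|\Theta\|,\\ M1=1+\delta w_0(L,\cdot)+O_\prec(\delta^{1-\nu}).\end{gathered}\tag{S12}$$
The first two bounds are deterministic. The third also holds in every $L^p$. We need three more properties.

*Symmetry.* Since $f$ is even, $K=\mathbb EM$ is convolution with a symmetric probability measure.

*Range.* The measure $M(y,\cdot)$ has mass $O(\delta^\infty)$ outside $[y-\rho,y+\rho]$. Indeed, except with probability $O(\delta^\infty)$, the diffusion reaches $t=0$ in time $O(L)$, and $\delta L+L^{1/2}$ is smaller than $\rho$ by a power of $\delta$.

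*Locality.* In total variation and in every $L^p$, the measure $M(y,\cdot)$ is within $O(\delta^\infty)$ of its conditional expectation given the noise within transverse distance $10\rho$ of $y$.

To prove locality, resample the rest of the noise. With probability $1-O(\delta^\infty)$ both slabs are good, and by the kernel tails the two fields $u_0$ and the two fields $w_0$ differ by $O(\delta^\infty)$ within distance $9\rho$. By (S7), the difference of the two functions $\psi_0$ solves a linear equation with drift $\prec\delta$, whose source is bounded by the difference of the fields $u_0$. The range argument makes it $O(\delta^\infty)$ within distance $8\rho$, for $t\le2L$. Multiply it by a cutoff and apply the second inequality of (S3), in which $\|\mathcal L\varphi\|$ is polynomial in $1/\delta$. The two drifts $b$ then differ by $O(\delta^\infty)$ within distance $7\rho$. Girsanov's theorem and the range bound finish the proof.

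## S5. Products of slabs

Translating the construction to slab $j$ gives functions $\psi_j$, drifts $b_j$ and i.i.d. operators $M_j$. Define $X_0=1$ and $X_{j+1}=M_jX_j$.

**Lemma 6.** *For $0\le j\le N$, we have $X_j-\mathcal Z_\delta(jL,\cdot)\prec\delta^{1/10}$. Consequently $X_j\prec1$, $1/X_j\prec1$ and $X_j'\prec\delta$.*

*Proof.* In this proof $n\le N$ counts slabs. Duhamel's formula reads
$$X_n=1+\sum_{j<n}p_{(n-1-j)L}*\big[(M_j-p_L)X_j\big].$$
Let $j_*$ be the first index with $\|X_j\|>\delta^{-\nu}$. Insert the factor $\mathbf 1_{j<j_*}$ in the $j$th term of this sum, and in the $j$th slab of the mild equation for $\mathcal Z_\delta(nL,\cdot)$. This changes nothing for $n\le j_*$. Fix $p\ge2$, and let $e_n$ be the supremum over $y$ of the $L^p$ distance between the two stopped expressions.

Write $i=n-1-j$ and decompose
$$(M_j-p_L)X_j=(K-p_L)X_j+\delta\,w_j((j+1)L,\cdot)\,X_j+R_j .$$

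*The mean term.* The signed measure $K-p_L$ is symmetric and has total mass zero. Its total variation is $\prec\kappa$, and it is negligible outside $[-\rho,\rho]$. By Taylor's formula,
$$\|p_{iL}*(K-p_L)\|_1\prec\frac{\kappa\rho^2}{(i+1)L}.$$
The total contribution is therefore $\prec\delta^{-\nu}\kappa\rho^2/L=\delta^{1/2-6\nu}$.

*The remainder.* Let $j<j_*$ and $i_0=\lceil\delta^{-1/3}\rceil$. By (S12),
$$X_j=p_{i_0L}*X_{(j-i_0)_+}+O_\prec(i_0\kappa\delta^{-\nu}).$$
It follows that
$$\omega_{X_j}(\rho)\prec\delta^{-\nu}\big[\rho/\sqrt{i_0L}+i_0\kappa\big]\lesssim\delta^{1/6-3\nu}.$$
To estimate $R_j(y)$, split $X_j$ into the constant $X_j(y)$ and the rest. By (S12) and the range bound, the $L^p$ norm of $R_j(y)$, given the earlier slabs, is
$$\prec\delta^{1-2\nu}+\kappa\,\delta^{1/6-3\nu}\lesssim\delta^{2/3-5\nu}.$$

Given the earlier slabs, $R_j$ is centered. By locality it has range of dependence $20\rho$, up to an error $O(\delta^\infty)$. Divide the circle into intervals of length of order $\rho$, and split these into a bounded number of independent families. Burkholder's inequality shows that convolution with $p_{iL}$ multiplies the last bound by $O\big((\rho/\sqrt{(i+1)L})^{1/2}\big)$. A second application, to the martingale in $j$, bounds the squared $L^p$ norm of the total contribution by
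$$\delta^{4/3-10\nu-o(1)}\sum_{i<N}\frac{\rho}{\sqrt{(i+1)L}}\le\delta^{1/3-11\nu-o(1)}\le\delta^{1/5}.$$

*The noise term.* This term and the mild equation are both integrals against $\delta\,\eta(t'-1,y')$. At $t'=(j+1)L-v$, with $0\le v<L$, their integrands are respectively
$$\int p_{iL}(y-y'')X_j(y'')\,G(v+1,y''-y')\,dy''\qquad\text{and}\qquad p_{iL+v}(y-y')\,\mathcal Z_\delta(t',y').$$
We pass from the first to the second in three steps, using the Burkholder and Minkowski inequalities.

1. Replacing $X_j$ by $\mathcal Z_\delta(jL,\cdot)$ costs $O\big(\delta^2L^{1/2}\sum_j(i+1)^{-1/2}e_j^2\big)$ in squared norm.
2. Replacing $\mathcal Z_\delta(jL,y'')$ by $\mathcal Z_\delta(t',y')$ costs $O(\delta^2\rho)$ in squared norm. This uses the Hölder bounds and the fact that $|y''-y'|>\rho$ has negligible weight.
3. Replacing $G(v+1,\cdot)$ by $p_v$ costs $O_\prec(g^2+1/L)$ in squared norm. The slab $i=0$ contributes $O(g^2)$. For the others use $\|G(v+1,\cdot)-p_v\|_1\lesssim(1+v)^{-1/2}$.

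Since $\delta^2L^{1/2}\lesssim N^{-1/2}$, we obtain
$$e_n^2\le C\delta^{1/5}+CN^{-1/2}\sum_{j<n}(n-j)^{-1/2}e_j^2,$$
with $C$ independent of $\delta$. The singular Gronwall lemma gives $e_n\lesssim\delta^{1/10}$.

For $n\le j_*$, the function $X_n$ is Lipschitz by (S12). Since $p$ is arbitrary, a union bound on a net gives $X_n-\mathcal Z_\delta(nL,\cdot)\prec\delta^{1/10}$ for all $n\le\min(j_*,N)$. By (S5), this forces $j_*>N$ with probability $1-O(\delta^\infty)$. The remaining assertions follow from (S5) and (S12). ∎

## S6. Proofs of Theorem 1 and Corollary 3

**Lemma 7.** *Put $c_\delta=\delta^2V/2+c/L\prec\delta^2$. For $0\le t\le NL$,*
$$\delta(w+\psi)=c_\delta t+\ln\mathcal Z_\delta+O_\prec(\delta^{\nu/2}).$$

*Proof.* We may assume that all slabs are good. On $t\ge jL$, let $Z_j$ solve $(\mathcal L-b_j\partial_y)Z_j=0$ with boundary values $X_j$. Put
$$v_j=\delta^{-1}\ln Z_j,\qquad \Psi_j=\psi_j+v_j-w_{<j}+jLc_\delta/\delta .$$
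By the definition of $M_j$, the functions $\Psi_j$ and $\Psi_{j+1}$ coincide at $t=(j+1)L$. Also $\Psi_0(0,\cdot)=0$.

Write $r=t-jL$, $q=\partial_yv_j$ and $a=u_j+\partial_y\psi_j$. Since $Z_j\ge\inf X_j$, Lemmas 5 and 6 give $q\prec1$ everywhere, and
$$q\prec\delta^{-1}r^{-1/2},\qquad\partial_tv_j\prec r^{-1/2}\qquad(1\le r\le L).$$
On $t\ge jL$ we have $\mathcal Lw_{<j}=0$. Therefore
$$\mathcal L\Psi_j=\mathbf 1_{1<r<L-1}\,[f(a)+\delta aq]+\tfrac\delta2\big[q^2+(\partial_tv_j)^2\big],\qquad u+\partial_y\Psi_j=a+q+u_{>j}.$$
By (S7),
$$f(a+q)-f(a)-\delta aq-\tfrac\delta2q^2\prec\delta^3|q| .$$
Hence, for $1<r<L-1$, the residual $E_j=\mathcal L\Psi_j-\mathbf 1_Sf(u+\partial_y\Psi_j)$ satisfies
$$E_j\prec\delta^2r^{-1/2}+\delta/r+\delta e^{-(L-r)/2},$$
where the last term comes from (S4). For $r\ge L-1$ we have $E_j\prec\delta$, and for $r\le1$ we have $E_j\prec\delta\ln^2(2/r)$.

Since $f$ is Lipschitz, $\psi-\Psi_j$ solves a linear equation with bounded transverse drift and source $-E_j$. By (S2), its supremum over slab $j$ exceeds its supremum at $t=jL$ by at most
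$$O_\prec(\delta^2L^{1/2}+\delta)=O_\prec(\delta^{1-\nu/2}).$$
There are $N\lesssim\delta^{-2+\nu}$ slabs, and $\psi(0,\cdot)\prec\delta$. Thus $\psi-\Psi_j\prec\delta^{-1+\nu/2}$ in slab $j$.

Finally, in that slab, (S4) and Lemma 4 give $\delta(w+\Psi_j)=c_\delta t+\ln Z_j+O_\prec(g)$. Lemmas 5(a) and 6, with the Hölder continuity of $\mathcal Z_\delta$, give $Z_j=\mathcal Z_\delta+O_\prec(\delta^{1/10})$. Taking logarithms is justified by (S5). ∎

*Proof of Theorem 1.* Set
$$\mu_\varepsilon=m/\varepsilon-\sqrt2\sigma(f_0+c_\delta/\delta).$$
This constant does not depend on $\bar t_*$, and it equals $(1+o(1))m/\varepsilon$. With this choice, $h_\varepsilon=\delta(W-f_0t)-c_\delta t$. Lemmas 2, 3 and 7 show that, with probability tending to one,
$$|h_\varepsilon-\ln\mathcal Z_\delta|\le\delta^{\nu/3}$$
at all sites with $0\le t\le t_*$ and $|y|\le\delta^{-9}$. Since $\bar t_*$ is arbitrary, the theorem follows. ∎

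*Proof of Corollary 3.* The KPZ equation with flat initial data converges at long times to the flat KPZ fixed point [13], whose one-point law is GOE Tracy–Widom [14]. In our normalization,
$$2\,\bar t^{-1/3}\big[h(\bar t,0)+\bar t/24\big]\Longrightarrow\mathrm{TW}_{\rm GOE}\qquad(\bar t\to\infty).$$
By Theorem 1, the Lévy distance between the laws of $h_\varepsilon(\bar t,0)$ and $h(\bar t,0)$ tends to zero uniformly on bounded intervals. By a diagonal argument it does so on $[0,\bar t_\varepsilon]$, for some $\bar t_\varepsilon\to\infty$. Substituting $\bar t=4\varepsilon n/\Lambda^2$ gives the stated constants. ∎

## S7. Proof of Theorem 2

Choose $\bar t_*$ so that $\chi$ is supported in $0<\bar t<\bar t_*$.

*The gradient of $\psi$.* Lemma 7 and the Hölder bounds for $w$ and $\ln\mathcal Z_\delta$ give
$$\delta\,\omega_\psi(1/\delta)\prec\delta^{\nu/2}$$
on $0\le t\le NL$. The bound extends to $t<0$, where $\psi\prec\delta$, and to $t>NL$, where $\psi=H_{t-NL}\psi(NL,\cdot)$.

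Suppose that $A=\|\partial_y\psi\|$ exceeds $\max(1,\|u\mathbf 1_S\|)$. Then $\|\mathcal L\psi\|\lesssim\delta A^2$ by (S7). Apply the first inequality of (S3) with $r=c_1/(\delta A)$, where $c_1$ is a small constant. This gives
$$A\le C\delta\,\omega_\psi(1/\delta)\,A+A/2,$$
which is impossible for small $\delta$. Hence $\partial_y\psi\prec1$.

*The gradient of $D=W-U$.* In the interior of the region of Lemma 3, Eq. (1) holds and $\min_\alpha d_\alpha=O(\varepsilon\delta^{10})$. For all four actions, $(\Pi_\alpha-\Pi)D=O(\varepsilon^2|\nabla_\varepsilon D|)$. Subtracting the two equations gives
$$|\mathcal L_\varepsilon D|\lesssim|\nabla_\varepsilon D|+\delta^{10}.$$
Extend $D$ by zero outside that region. Then $D\prec1$ everywhere, and $\mathcal L_\varepsilon D\prec\varepsilon^{-2}$ along the boundary. Write
$$D=(\mathcal L_\varepsilon+\lambda)^{-1}(\mathcal L_\varepsilon D+\lambda D).$$
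With the weight $e^{|x|}$, the first and second differences of the $i$-step kernel of $(1+\Pi)/2$ have $\ell^1$ norms $O(i^{-1/2}e^{C\varepsilon^2i})$ and $O(i^{-1}e^{C\varepsilon^2i})$. Sum these over $i$. For a large fixed $\lambda$, the gradient of the resolvent kernel has weighted mass $O(\lambda^{-1/2})$, and it is $\frac12$-Hölder under translations in the same norm.

Let $x_0$ lie in the rescaled support of $\chi$, and put $A_0=\sup_xe^{-|x-x_0|}|\nabla_\varepsilon D(x)|$. The point $x_0$ is at distance at least $\delta^{-3}$ from the boundary. Therefore
$$A_0\le C\lambda^{-1/2}A_0+O_\prec(1)+\varepsilon^{-3}e^{-\delta^{-3}}.$$
For large $\lambda$ this gives $A_0\prec1$. The same representation shows that $\nabla_\varepsilon D$ is $\frac12$-Hölder near $x_0$, with constant $\prec1$.

*The optimal actions.* Near $x_0$ we now have $|\nabla_\varepsilon W|\lesssim\delta^{-9}$. A backward action therefore costs $2m+o(1)$ more than the corresponding forward action in Eq. (1). This proves the first assertion. It also shows that $\alpha_\perp^\star$ is a subgradient of the absolute value at $\partial_\varepsilon W$.

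Write $\partial_\varepsilon W=u^\varepsilon+q^\star$. By (S10),
$$q^\star=\partial_y\psi+\partial_\varepsilon D+O(\delta^{10})\prec1 .$$
On each cell $Q$ meeting the support, $q^\star$ is within $\delta^9$ of a constant $q_Q$. By convexity, $\alpha_\perp^\star$ lies between the difference quotients of $q\mapsto|u^\varepsilon+q|$ over the intervals $[q_Q-2\delta^9,q_Q-\delta^9]$ and $[q_Q+\delta^9,q_Q+2\delta^9]$. Averaging over $Q$ and using (S9) and (S7), we find
$$\langle\alpha_\perp^\star\rangle_Q=\delta\langle u\rangle_Q+\delta\langle q^\star\rangle_Q+O_\prec(\delta^3).$$

The sum in Theorem 2 equals $\delta^4\sum_x2\varepsilon^2\chi(\delta^4t,\delta^2y)\,\alpha^\star_\perp(x)$. Insert the cell averages and sum by parts, using
$$u=\partial_yw,\qquad q^\star=\partial_\varepsilon(W-f_0t-w^\varepsilon),\qquad W-f_0t-w^\varepsilon=\psi+O_\prec(1).$$
The result is
$$-\iint\partial_{\bar y}\chi\;\delta(w+\psi)\,d\bar t\,d\bar y+O_\prec(\delta).$$
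By Lemma 7 this equals $-\iint\partial_{\bar y}\chi\,\ln\mathcal Z_\delta\,d\bar t\,d\bar y+o(1)$. The coupling is the one used for Theorem 1, so the convergence is joint. ∎
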